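# Network-Cloud Service Composition under Many QoS Constraints in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Choosing a composite network-cloud service that respects several end-to-end budgets is a multi-constrained path problem. For a service graph with $m$ links, $H$ components and $K$ additive metrics, the approximation scheme of Huang et al. takes $O(m(H/\epsilon)^{K-1})$ time. This paper treats $K$ as part of the input. For nonnegative additive metrics on any directed graph and $0<\epsilon\le 1$, we give a Las Vegas algorithm that approximates the optimal maximum budget utilization within $1+\epsilon$ in expected time $m^{1+o(1)}(c/\epsilon)^{K+7}$, where $c$ is an absolute constant. All $K$ metrics are approximated, and none is kept exact. For fixed $\epsilon$, the time is almost linear when $K=o(\log m)$ and polynomial when $K=O(\log m)$. Under the randomized exponential time hypotheses, neither the exponential dependence on $K$ (for $\epsilon<1$) nor the coefficient of $K$ in the exponent can be improved.

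**Index Terms**—Service composition, quality of service (QoS), multi-constrained path, approximation scheme, minimum-cost flow

## 1 Introduction

A cloud service passes through storage, computation and several networks, and its user experiences the sum of their delays and prices. Huang, Duan, Guo, Yan and Yu [1] modeled the selection of such a service as a path problem with $K$ additive metrics $w_k$ and budgets $W_k$. Their algorithm SCA runs in $O(m(H/\epsilon)^{K-1})$ time and guarantees $w_k(p)\le(\eta^{opt}+\epsilon)W_k$ for $2\le k\le K$. Here $\eta^{opt}$ is the least achievable maximum budget utilization.

The number $K$ need not be small. Consider a workflow that must meet a delay target under each of ten traffic forecasts and a spending limit with each of ten providers. It has twenty constraints, so the bound above contains the factor $H^{19}$.

This factor comes from rounding. Every hop adds an error, which forces a grid of width $\epsilon/H$ in each metric. Ashvinkumar [4] recently removed the dependence on path length, obtaining a near-linear-time scheme with a factor $\epsilon^{-(4K+1)}$ for every fixed $K$. His analysis takes a union bound over $K$ random counters, so the size of each counter grows with $K$. To our knowledge, in no earlier scheme does an additional constraint cost a factor that depends on $\epsilon$ alone.

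We show that a factor $O(1/\epsilon)$ per constraint suffices. Our contributions are as follows.

- We develop a flow relaxation in which the accumulated QoS vector receives one random offset and is never rounded afterwards.
- We solve and round this relaxation, obtaining a Las Vegas $(1+\epsilon)$-approximation in expected time $m^{1+o(1)}(c/\epsilon)^{K+7}$ for all $K$. This gives a polynomial-time approximation scheme for logarithmically many constraints.
- The same bound holds when the maximum utilization is replaced by an $\ell_p$ mean or a similar score.
- We adapt known reductions to show that the dependence on $K$ is of the best possible form, under standard hypotheses.

Section 2 states the problem, and Section 3 presents and analyzes the algorithm. Section 4 compares the result with earlier bounds and with lower bounds. Section 5 discusses related work, and Section 6 concludes.

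## 2 Modeling Service Composition with Many Constraints

### 2.1 System Model

We use the model of [1]. A request lists $H$ components, each with several candidate services. Links join candidates of consecutive components, and a composition is a path from an entrance $s$ to an exit $t\ne s$. As in the preprocessing step of [1], nodes with insufficient capacity are deleted and processing latencies are moved to outgoing links.

What remains is a directed graph with $m$ links, each carrying $K\ge2$ nonnegative rational weights that add along paths. We do not use the layered structure, and we allow cycles. We assume that an $s$–$t$ path exists and that no node is isolated.

### 2.2 Problem Formulation

Given budgets $W_k>0$, the *utilization vector* of a path is $\hat w(p)=(w_k(p)/W_k)_{k\le K}$. Vectors are compared coordinatewise, and $\mathbf 1$ is the all-ones vector.

**Definition 1.** *Score.* A score is a monotone, subadditive, positively homogeneous function $\Phi$ on $\mathbb R_{\ge0}^K$ with
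$$\frac1K\sum_k x_k\le\Phi(x)\le\max_k x_k .$$

Examples are the maximum, the $\ell_p$ means for $p\ge1$, and the mean of the $j$ largest coordinates.

**Problem 1.** *QoS-aware Service Composition (QSC).* Find an $s$–$t$ path minimizing $\Phi(\hat w(p))$. The minimum is denoted by $\eta^{opt}$.

For $\Phi=\max$ and a feasible request, this is the problem of [1].

Arithmetic on the input weights, including the floor function, has unit cost. It occurs only in preprocessing. Comparing $\Phi(x)$ with a threshold counts as $O(K)$ operations. Constants hidden in $O(\cdot)$ do not depend on $K$ or $\epsilon$.

We use one algorithmic result as a black box.

**Fact 1** (van den Brand et al. [5]). *In a directed graph with $m$ arcs, whose capacities and costs are integers of absolute value at most $C\ge2$, an integral minimum-cost circulation can be computed deterministically in $m^{1+o(1)}\log^{O(1)}C$ time.*

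## 3 An Approximation Algorithm for Many Constraints

### 3.1 Algorithm

Imagine a particle that starts at a random point near the origin of $\mathbb R^K$ and is translated by the weight vector of each link it crosses. We look for probability densities of this particle, one per link, that nearly satisfy flow conservation at every node.

Each density is a mixture of bumps from a fixed dictionary. Rewriting a translated density in the dictionary does not move the particle. An imperfect rewriting only creates a small probability of failure. The error in the weights is therefore the width of the initial offset, regardless of the length of the path.

The main procedure takes a threshold $\eta>0$. It either finds a path of score close to $\eta$ or certifies that $\eta^{opt}>\eta$.

**Preprocessing.** Replace each node by a directed cycle of zero-weight links, with one node for each incident link. Take $s$ and $t$ on their respective cycles, and add a zero-weight link from $t$ to a new terminal $t'$. The new graph has bounded degrees and $n=O(m)$ nodes. Original paths lift to simple paths with the same weights, and walks project back.

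Put $D=\lceil3/\epsilon\rceil$ and $L=4D+1$. Delete the links with $\Phi(\hat w(e))>\eta$, and give each remaining link the *load* $a(e)$ with coordinates
$$a_k(e)=\frac{\lfloor 4Dn\,\hat w_k(e)/\eta\rfloor+1}{n}. \tag{1}$$
Thus $a_k(e)\ge1/n$ and $a(e)\ge4D\hat w(e)/\eta$. A simple path $p$ of score at most $\eta$ satisfies $\Phi(a(p))\le L$, and hence $\|a(p)\|_1\le KL$.

**The dictionary.** Let $\psi(u)=140u^3(1-u)^3$ on $[0,1]$ and $\psi=0$ elsewhere. Then $\int\psi=1$, $0\le\psi\le3$ and $|\psi'|\le8$. The *bump* $\rho(y)=\prod_k\psi(y_k)$ vanishes outside $(0,1)^K$ and satisfies
$$0\le\rho\le3^K,\qquad|\rho(y)-\rho(y')|\le3^{K+1}\|y-y'\|_1. \tag{2}$$

Let $c_0\ge1$ be the absolute constant of Lemma 1 below, and let $P$ be the least prime with $P\ge32KL(3c_0)^K$. Let $X_0\subset[0,1)^K$ be the multiset of the $P^2$ points
$$\tfrac1P\,(j,\ jh,\ jh^2,\ \dots,\ jh^{K-1})\bmod1,\qquad 0\le j,h<P .$$
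The *centers* form the multiset $X=X_0+Z$, where
$$Z=\{g\in\mathbb Z_{\ge0}^K:\Phi(g)\le L+1\}.$$
Every $g\in Z$ has coordinate sum at most $K(L+1)$. So $Z$ can be enumerated within that simplex, and
$$|Z|\le\binom{K(L+2)}{K}\le(e(L+2))^K. \tag{3}$$

Particle positions lie in the grid $Y=(nP)^{-1}\mathbb Z^K$, which contains all centers and loads. This grid is never enumerated. Each of its points has measure $(nP)^{-K}$.

A *block* is a set $\{v\}\times(Y\cap(g+[0,1)^K))$ with $v\ne t'$ and $g\in\mathbb Z^K$. Every block has measure one. For a finitely supported function $r$ on the union of the blocks, put
$$\|r\|_*=\sum_{B}\|r\|_{L^2(B)}\ \ge\ \|r\|_{L^1}.$$

**Plans and residuals.** Add a hub $o$ with arcs $(o,v)$ and $(v,o)$ for every node $v$. A *plan* $q$ consists of one circulation $(q_{x,e})_e$ in this extended graph for each center $x$, with all values in $[0,1]$.

Write $\mu_z(x)=P^{-2}\rho(x-z)$. The source density $\sigma$ and the density $f_e$ on a link $e$ are
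$$\sigma(y)=\sum_{x\in X}\mu_0(x)\rho(y-x),\qquad f_e(y)=\sum_{x\in X}q_{x,e}\,\rho(y-x).$$
For $v\neq t'$ define
$$\mathrm{In}(v,y)=\mathbb 1_{v=s}\,\sigma(y)+\sum_{e\text{ into }v}f_e(y-a(e)),\qquad \mathrm{Out}(v,y)=\sum_{e\text{ out of }v}f_e(y).$$
These sums run over links only, not hub arcs. The *residual* of the plan is $r(q)=\mathrm{In}-\mathrm{Out}$.

Index the variables by $i=(x,e)$. Since each $(q_{x,e})_e$ is a circulation,
$$r(q)=r(0)+\sum_iq_iA_i, \tag{4}$$
where $A_i$ is supported at a single node $v$ and is given by the following table. It is zero when $v=t'$.

| Arc $e$ | $A_{x,e}(v,y)$ | Weight $\ell_{x,e}$ |
|---|---|---|
| link into $v$ | $\rho(y-x-a(e))-\rho(y-x)$ | $\lVert a(e)\rVert_1$ |
| $(v,o)$ | $\rho(y-x)$ | $1$ |
| $(o,v)$ | $-\rho(y-x)$ | $1$ |

A translated bump meets at most $2^K$ blocks of a node, so (2) gives
$$\|A_i\|_*\le\Gamma\ell_i,\qquad\Gamma=6^{K+1}. \tag{5}$$
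The *mass* of a plan is $\|q\|=\sum_i\ell_iq_i$.

**The regularizer.** Put
$$N=3^{K+2}KL,\qquad S=256\,\Gamma N,\qquad U=\Big\lceil S\sum_i\ell_i\Big\rceil .$$
Let $u_0=0$ and $u_j=\min\{U,\ u_{j-1}+\lfloor u_{j-1}/S\rfloor+1\}$. Let $J$ be the first index with $u_J=U$. Until then $u_j+1\ge(1+1/S)(u_{j-1}+1)$, so $J=O(S\log U)$.

Let $R$ be the convex piecewise linear function with $R(0)=0$ and slope $j$ on $[u_{j-1}/U,\,u_j/U]$. The procedure runs for at most $T=SJ$ iterations.

**The walk.** Given a plan, start at $(s,y)$ with probability proportional to $\sigma(y)$. At a state $(v,y)$ with $v\ne t'$, take each outgoing link $e$ with probability
$$\frac{f_e(y)}{\max\{\mathrm{In}(v,y),\mathrm{Out}(v,y)\}}$$
and add $a(e)$ to $y$. With the remaining probability, the walk fails. It succeeds on reaching $t'$.

> **Algorithm 1. Test($\eta$)**
>
> 1. Compute the loads and centers, and set all prices $\pi_i=0$.
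> 2. For $\tau=1,\dots,T$:
>    - (a) Compute a plan $q^\tau$ minimizing $\Psi_\tau(q)=\sum_i\ell_i\,(\pi_iq_i+R(q_i))$. Put $r=r(q^\tau)$.
>    - (b) On each block $B$ where $r\ne0$, choose a power of two $\lambda_B$ with $\|r\|_{L^2(B)}\le\lambda_B\le2\|r\|_{L^2(B)}$, and put $\phi^\tau=r/\lambda_B$. Elsewhere put $\phi^\tau=0$ and $\lambda_B=0$.
>    - (c) If $\sum_B\lambda_B\le1/4$, **accept**: repeat the walk for $q^\tau$ until it succeeds, remove its cycles, and return the resulting $s$–$t$ path of the original graph.
>    - (d) For each $i$, put $h_i=\langle\phi^\tau,A_i\rangle/(2\Gamma\ell_i)$ and add $\gamma_i=(\lceil Sh_i\rceil+1)/S$ to $\pi_i$.
> 3. **Reject.**

> **Algorithm 2. Smoothed Flow Algorithm (SFA)**
>
> 1. Find a shortest $s$–$t$ path $p_0$ for the link lengths $\frac1K\sum_k\hat w_k(e)$, and let $\eta_0$ be its length. If $\eta_0=0$, return $p_0$.
> 2. Regard the index $0$ as rejected and the index $KD$ as accepted, with path $p_0$.
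> 3. Using Test($j\eta_0/D$) for index $j$, find by binary search an accepted index $j$ such that $j-1$ is rejected.
> 4. Return the path obtained for $j$.

### 3.2 Analysis

We first show that sums over the centers are nearly invariant under translation. Put
$$Q(F)=P^{-2}\sum_{x\in X_0+\mathbb Z^K}F(x).$$

**Lemma 1.** *There is an absolute constant $c_0\ge1$ such that the following holds for every prime $P$ and all $y,z,a\in\mathbb R^K$. If $F(x)=\rho(x-z)\rho(y-x)$, then*
$$|Q(F)-Q(F(\cdot-a))|\le c_0^K\|a\|_1/P .$$
*Moreover, $|Q(\rho)-1|\le c_0^K/P$.*

*Proof.* For $\xi\in\mathbb Z^K$ let $\chi(\xi)=P^{-2}\sum_{x\in X_0}e^{2\pi\mathrm i\,\xi\cdot x}$. Summing over $j$ first shows that $\chi(\xi)$ is the fraction of residues $h$ with $\sum_k\xi_kh^{k-1}\equiv0\pmod P$. If $0<\|\xi\|_\infty<P$, this polynomial is nonzero modulo $P$ and has fewer than $K$ roots. If $\|\xi\|_\infty\ge P$, we use $\chi\le1$. In both cases
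$$0\le\chi(\xi)\le K\|\xi\|_\infty/P\qquad(\xi\ne0). \tag{6}$$

Both $F$ and $\rho$ are products of $K$ functions of one variable. Each factor is supported on an interval of length at most one. On that interval it is a polynomial whose first four derivatives are bounded by an absolute constant, and it has a zero of order at least three at both ends.

Four integrations by parts therefore give, for an absolute constant $c_1$,
$$|\hat F(\xi)|,\ |\hat\rho(\xi)|\le\prod_kc_1(1+|\xi_k|)^{-4}.$$
Since $\|\xi\|_\infty\le\prod_k(1+|\xi_k|)$ and $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, we obtain
$$\sum_\xi\|\xi\|_\infty^2|\hat F(\xi)|\le(3c_1)^K, \tag{7}$$
and the same bound holds for $\rho$.

Poisson summation gives
$$Q(F(\cdot-a))=\sum_\xi\hat F(\xi)\,e^{-2\pi\mathrm i\,\xi\cdot a}\chi(\xi).$$
We have $|1-e^{-2\pi\mathrm i\,\xi\cdot a}|\le2\pi\|\xi\|_\infty\|a\|_1$. By (6) and (7), the first difference in the lemma is at most $2\pi K(3c_1)^K\|a\|_1/P$.

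Likewise, $Q(\rho)-1=\sum_{\xi\ne0}\hat\rho(\xi)\chi(\xi)$ has absolute value at most $K(3c_1)^K/P$. It remains to choose $c_0$ with $c_0^K\ge2\pi K(3c_1)^K$ for all $K$. □

Next, a good path yields a plan whose residual and mass are bounded independently of its number of links.

**Lemma 2.** *If $\eta^{opt}\le\eta$, there is a plan $q^*$ with $\|r(q^*)\|_*\le1/32$ and $\|q^*\|\le N$.*

*Proof.* Take a simple path of score at most $\eta$ from $s=v_0$ to $t'=v_l$, with links $e_1,\dots,e_l$. Let $z_j$ be the load of its first $j$ links.

Put $q^*_{x,e_j}=\mu_{z_{j-1}}(x)$, and put zero on all other links. At each node, use one of its two hub arcs to restore conservation. All values are at most $3^K/P^2\le1$, so $q^*$ is a plan.

If $x\in X_0+\mathbb Z^K$ and $\mu_{z_j}(x)>0$, then $0\le\lfloor x\rfloor\le z_j+\mathbf 1$, and so $x\in X$. Hence the sums over $X$ below equal the sums over $X_0+\mathbb Z^K$.

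*Residual.* The residual vanishes off the path, and it vanishes at $s$ because $f_{e_1}=\sigma$. Fix $0<j<l$ and $y\in Y$, and put $a=a(e_j)$ and $F(x)=\rho(x-z_{j-1})\rho(y-a-x)$. Then
$$r(q^*)(v_j,y)=f_{e_j}(y-a)-f_{e_{j+1}}(y)=Q(F)-Q(F(\cdot-a)).$$
By Lemma 1, this is at most $c_0^K\|a\|_1/P$ in absolute value. It vanishes outside $z_j+(0,2)^K$, which meets at most $3^K$ blocks. Summing over $j$ gives
$$\|r(q^*)\|_*\le(3c_0)^KKL/P\le1/32 .$$

*Mass.* An open unit cube contains at most $P^2$ centers. By (2),
$$\sum_x\mu_z(x)\le3^K,\qquad\sum_x|\mu_{z+a}(x)-\mu_z(x)|\le6\cdot3^K\|a\|_1 .$$
So the links contribute at most $3^KKL$ to the mass. The hub arcs at $s$ and $t'$ contribute at most $2\cdot3^K$, and the other hub arcs at most $6\cdot3^KKL$. The total is at most $9\cdot3^KKL=N$. □

**Lemma 3.** *If $\eta^{opt}\le\eta$, then Test($\eta$) accepts.*

*Proof.* Suppose that all $T$ iterations are completed. The function $\phi^\tau$ has $L^2$ norm at most one on each block, so $|\langle\phi^\tau,r'\rangle|\le\|r'\|_*$ for every $r'$. By (5), the numbers in step (d) satisfy
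$$|h_i|\le\tfrac12,\qquad h_i+\tfrac1S\le\gamma_i\le h_i+\tfrac2S,\qquad|\gamma_i|\le1. \tag{8}$$

We first bound the growth of $\min\Psi_\tau$ in one iteration. Extend $R$ to the real line by continuing its first and last pieces. The plan $q^\tau$ minimizes a convex function over a polytope. Hence there are subgradients $\theta_i$ of $R$ at $q_i^\tau$ such that every plan $q$ satisfies
$$\sum_i\ell_i(\pi_i+\theta_i)(q_i-q_i^\tau)\ge0 .$$
Put $\Delta_i=R(q_i)-R(q_i^\tau)-\theta_i(q_i-q_i^\tau)$. Then $\Psi_\tau(q)\ge\Psi_\tau(q^\tau)+\sum_i\ell_i\Delta_i$.

Move from $q_i^\tau$ towards $q_i$. The quantity $\Delta_i$ grows at a nonnegative rate on the first linear piece traversed, and at rate at least one afterwards. The first piece contains $q_i^\tau$, so its length is at most $q_i^\tau/S+1/U$. Therefore
$$\Delta_i+\gamma_i(q_i-q_i^\tau)\ \ge\ \Delta_i-|q_i-q_i^\tau|\ \ge\ -q_i^\tau/S-1/U .$$

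Now $\Psi_{\tau+1}(q)=\Psi_\tau(q)+\sum_i\ell_i\gamma_iq_i$ and $\sum_i\ell_i/U\le1/S$. Using (8) and (4), we get
$$\begin{aligned}\min\Psi_{\tau+1}&\ge\min\Psi_\tau+\sum_i\ell_i\Big(\gamma_i-\frac1S\Big)q_i^\tau-\frac1S\\&\ge\min\Psi_\tau+\frac{\langle\phi^\tau,r(q^\tau)-r(0)\rangle}{2\Gamma}-\frac1S .\end{aligned} \tag{9}$$

Initially $\min\Psi_1=0$. For the plan $q^*$ of Lemma 2, (8) and $R(u)\le Ju$ give
$$\min\Psi_{T+1}\le\Psi_{T+1}(q^*)\le JN+\sum_{\tau=1}^T\left(\frac{\langle\phi^\tau,r(q^*)-r(0)\rangle}{2\Gamma}+\frac{2N}S\right). \tag{10}$$
Sum (9) over $\tau$, compare with (10), and use $T=SJ$. This yields
$$\frac1T\sum_\tau\langle\phi^\tau,r(q^\tau)-r(q^*)\rangle\le\frac{2\Gamma(3N+1)}S\le\frac1{32}.$$

Since $\langle\phi^\tau,r(q^*)\rangle\le1/32$, some iteration has $\langle\phi^\tau,r(q^\tau)\rangle\le1/16$. In that iteration,
$$\frac14\sum_B\lambda_B\le\sum_{B:\lambda_B>0}\frac{\|r(q^\tau)\|_{L^2(B)}^2}{\lambda_B}=\langle\phi^\tau,r(q^\tau)\rangle\le\frac1{16}.$$
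So step (c) accepts, a contradiction. □

**Lemma 4.** *If Test($\eta$) accepts, each walk uses $O(nL)$ links and succeeds with probability at least $1/2$. A successful walk yields a path of score at most $(1+1/D)\eta$.*

*Proof.* Suppose that a link is taken from position $y$. Then $\rho(y-x)>0$ for some center $x$, so $y\le g+2\cdot\mathbf 1$ for some $g\in Z$. Hence $\Phi(y)\le L+3$.

The starting position is nonnegative, and each link raises every coordinate by at least $1/n$. As $\Phi(y)$ is at least the mean coordinate, the walk has at most $n(L+3)+1$ links.

Apply the same bound when the link $(t,t')$ is taken. The preceding $s$–$t$ walk $p$ has $a(p)\le y$, so (1) gives
$$\Phi(\hat w(p))\le\frac{\eta\,(L+3)}{4D}=\Big(1+\frac1D\Big)\eta .$$
Removing cycles cannot increase any weight.

It remains to bound the probability of failure. Let $\Sigma=\sum_{y\in Y}\sigma(y)$. Let $V_j(v,y)$ be $\Sigma$ times the expected number of visits to $(v,y)$ within the first $j$ steps. We claim that $V_j\le\mathrm{In}$.

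This is clear for $j=0$. If it holds for $j$, then each link $e=(u,v)$ contributes at most $f_e(y-a(e))$ to $V_{j+1}(v,y)$, by the definition of the transition probabilities. Adding the initial mass proves the claim for $j+1$.

A visit to $(v,y)$ ends in failure with probability $(\mathrm{In}-\mathrm{Out})^+/\mathrm{In}$. So the total failure probability is at most $\|r\|_{L^1}/\|\sigma\|_{L^1}$.

The numerator is at most $\sum_B\lambda_B\le1/4$. For the denominator, put $M=nP\ge32K$. Lemma 1 and $|\psi'|\le8$ give
$$\|\sigma\|_{L^1}=Q(\rho)\Big(\frac1M\sum_{j=0}^{M-1}\psi(j/M)\Big)^K\ge\frac{31}{32}\Big(1-\frac8M\Big)^K\ge\frac12 .$$
The failure probability is thus at most $1/2$. □

We can now bound the running time.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $K\ge2$ and $0<\epsilon\le1$, the expected running time of SFA is*
$$m^{1+o(1)}\,(c/\epsilon)^{K+7}.$$
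*The $o(1)$ term depends only on $m$.*

*Proof.* Put $b=K\log(2m/\epsilon)$. By (3), $|Z|=(O(1)/\epsilon)^K$. The remaining parameters satisfy
$$P,\ S\le2^{O(K)}/\epsilon,\qquad|X|=|Z|P^2,\qquad J=O(Sb),\qquad T=O(S^2b).$$

*Step (a).* The minimization separates over the centers. For one center, scale the flow by $U$ and replace arc $i$ by $J$ parallel arcs. The $j$th has capacity $u_j-u_{j-1}$ and cost $nS\ell_i(\pi_i+j)$.

These capacities and costs are integers with $O(b)$ bits. Hence Fact 1 gives an exact minimizer, whose entries are multiples of $1/U$. The time per center is $(mJ)^{1+o(1)}b^{O(1)}\le m^{1+o(1)}S^2b^{O(1)}$.

*Steps (b) and (d).* By (4), the residual is a combination of $O(n|X|)$ translated bumps, each meeting at most $2^K$ blocks. Since degrees are bounded, each block meets $O(2^KP^2)$ of them. We group the bumps by block.

The inner product of two bumps on a block is a product of $K$ one-dimensional sums. Each sums a polynomial of degree at most twelve over an arithmetic progression, and so has a closed form. All norms $\|r\|_{L^2(B)}^2$ and all numbers $h_i$ are therefore obtained exactly from $2^{O(K)}n|X|P^2$ such inner products. The numbers involved have $b^{O(1)}$ bits.

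Altogether, the iterations take time
$$T\cdot|Z|P^2\cdot2^{O(K)}m^{1+o(1)}(S^2+P^2)\,b^{O(1)}\le2^{O(K)}\,m^{1+o(1)}\,\epsilon^{-(K+6)}\,b^{O(1)}. \tag{11}$$

*The walk.* To sample the start, choose $x$ with probability proportional to $\mu_0(x)$. Then add to each coordinate an independent offset $j/(nP)$, chosen with probability proportional to $\psi(j/(nP))$. This takes $O(K(P^2+nP))$ operations.

Each subsequent step evaluates $O(2^KP^2)$ bumps. All probabilities are rational and can be sampled exactly in expected time $b^{O(1)}$ per choice. By Lemma 4, a walk has $O(nL)$ steps, and at most two walks are needed in expectation. This cost is within (11).

Finally, SFA makes $O(b)$ calls to Test, and $b^{O(1)}\le2^{O(K)}m^{o(1)}/\epsilon$. □

For fixed $\epsilon$, Theorem 1 gives almost linear time when $K=o(\log m)$ and polynomial time when $K=O(\log m)$. The number of service components plays no role.

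**Theorem 2.** *SFA always returns an $s$–$t$ path $p$ with $\Phi(\hat w(p))\le(1+\epsilon)\eta^{opt}$. In particular, for $\Phi=\max$,*
$$w_k(p)\le(1+\epsilon)\,\eta^{opt}\,W_k,\qquad1\le k\le K .$$

*Proof.* Definition 1 gives
$$\eta_0\le\eta^{opt}\le\Phi(\hat w(p_0))\le K\eta_0 .$$
If $\eta_0=0$, then $p_0$ is optimal. Otherwise this chain justifies the initial status of the indices $0$ and $KD$.

Let $j$ be the final index. As $j-1$ is rejected, Lemma 3 gives $\eta^{opt}>(j-1)\eta_0/D$. As $j$ is accepted, Lemma 4 gives
$$\Phi(\hat w(p))\le\Big(1+\frac1D\Big)\frac{j\eta_0}D\le\Big(1+\frac1D\Big)^2\eta^{opt}\le(1+\epsilon)\eta^{opt}. \qquad\square$$

Acceptance and rejection do not depend on random choices. The value $\eta^{opt}$ is therefore approximated deterministically, and randomness is used only to produce the path.

## 4 Performance Evaluation

Our evaluation is analytical. The constant $c$ is large, and we have not implemented SFA.

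### 4.1 Comparison with Earlier Bounds

| Algorithm | Graphs | Time | Base of the exponential in $K$ |
|---|---|---|---|
| Xue et al. [2] | directed, with $n_0$ nodes | $O(m(n_0/\epsilon)^{K-1})$ | $n_0/\epsilon$ |
| SCA [1] | $H$ layers | $O(m(H/\epsilon)^{K-1})$ | $H/\epsilon$ |
| Ashvinkumar [4] | directed | $\tilde O(m\log(n_0W)/\epsilon^{4K+1})$ | stated for fixed $K$ only |
| SFA | directed | $m^{1+o(1)}(c/\epsilon)^{K+7}$ expected | $c/\epsilon$ |

Here $W$ is the aspect ratio of the lengths in [4]. By our own accounting, the union bound in [4] needs counters with $\Theta(\epsilon^{-2}\log K)$ states when $K$ grows. Its table then has $(\epsilon^{-2}\log K)^{\Omega(K)}$ entries, which is superpolynomial at $K=\log m$.

SFA is not better in every respect. SCA has the smaller bound when $H$ is a small constant, or when $K$ and $H$ are fixed and $\epsilon$ tends to zero. The schemes of [3] keep one metric exact. The algorithm of [4] is deterministic and serves all destinations at once.

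### 4.2 Limits on Further Improvement

The following bounds are routine adaptations of [8] and [9]. They assume the Exponential Time Hypothesis (ETH) and its strong form (SETH) for randomized algorithms.

**Theorem 3.** *Consider QSC with $\Phi=\max$ on layered service graphs.*

*(a) Under ETH, for fixed $\epsilon<1$, no $(1+\epsilon)$-approximation runs in time $2^{o(K)}m^{O(1)}$.*

*(b) Under SETH, there are no constants $\delta,C>0$ such that a $(1+\epsilon)$-approximation runs in time $O(m^C(C/\epsilon)^{(1-\delta)K+C})$ for all $K$ and $\epsilon$.*

*Proof.* Weights assigned to a candidate below are placed on its incoming links.

(a) Under ETH, 3-SAT with $\nu$ clauses has no $2^{o(\nu)}$-time algorithm [7]. Replace the occurrences of each variable by copies joined in a cycle of implications. This leaves $O(\nu)$ clauses, with each variable occurring at most three times.

Make one component per clause and one candidate per literal. For each pair of complementary occurrences, make a metric with budget one and weight one on both candidates. Then $K=O(\nu)$. If the formula is satisfiable then $\eta^{opt}\le1$, and otherwise $\eta^{opt}=2$.

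(b) Under SETH, Subset Sum with $\nu$ items and target $\Theta$ has no $\Theta^{1-\delta'}\nu^{O(1)}$-time algorithm for any $\delta'>0$ [9]. Fix $K$, and put $d=K-1$ and $B=\lceil(\Theta+1)^{1/d}\rceil$. Discard items above $\Theta$, and write the others with $d$ digits in base $B$.

The digit sums $(\beta_1,\dots,\beta_d)\in[0,\nu B]^d$ of a solution are determined by its carries. So there are at most $(\nu+1)^d$ possibilities, and we try each one.

An item with digits $x_1,\dots,x_d$ becomes a component with two candidates, of weights
$$\Big(1+x_1,\ \dots,\ 1+x_d,\ 1+dB-\sum_kx_k\Big)\quad\text{and}\quad(1,\ \dots,\ 1,\ 1+dB).$$
Set $W_k=\nu+\beta_k$ for $k\le d$, and $W_K=\nu+\nu dB-\sum_k\beta_k$. A path meets all budgets exactly when the chosen items have digit sums $\beta$.

All weights are integers, so $\epsilon=1/(2\nu(1+dB))$ decides this exactly. The resulting exponent of $\Theta$ is $((1-\delta)K+C)/(K-1)$, which is below one for a large constant $K$. □

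## 5 Related Work

Approximation schemes for constrained paths have mostly combined rounding with dynamic programming. Lorenz and Raz [10] gave such a scheme for two metrics. Xue et al. [2], [3] treated $K$ metrics, and Huang et al. [1] applied the approach to service graphs. Starting from a $K$-approximation and searching for the threshold, as in Algorithm 2, is standard in this line of work.

For two metrics, Bernstein [11] obtained almost linear time on undirected graphs. Ashvinkumar, Bernstein and Karczmarz [12] broke the $mn$ bound on directed graphs. The closest work to ours is that of Ashvinkumar [4], who replaces rounding by Poisson clocks and routes adaptively according to their readings. Our walk is also guided by a noisy version of the accumulated weights. His noise is injected along the path, whereas ours is drawn once and has bounded support.

When $K$ is unrestricted, the problem is known as min-max or robust shortest path. Li, Xu and Zhang [13] obtained an $O(\log n\log K)$-approximation in quasi-polynomial time. Makarychev, Ovsiankin and Tani [14] studied $\ell_p$ objectives. These results concern ratios far above $1+\epsilon$.

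Several of our tools are established ones.

- The multiset $X_0$ is a Korobov-type $p$-set from numerical integration, described by Hua and Wang [6].
- Re-expressing a transported density on fixed centers resembles remeshing in particle methods [15]. Restricting a linear program to a dictionary of functions resembles approximate linear programming [16].
- Lemma 3 is a follow-the-regularized-leader argument [17], with a piecewise linear substitute for the unnormalized entropy.
- Sampling a path from a flow goes back to Raghavan and Thompson [18].

## 6 Conclusions

For nonnegative additive metrics, the factor $H$ in the base of the running time of [1] can be replaced by an absolute constant, even when $K$ grows. The resulting Las Vegas scheme runs in expected time $m^{1+o(1)}(c/\epsilon)^{K+7}$ on every directed graph. For fixed $\epsilon$, it handles logarithmically many constraints in polynomial time.

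We leave open whether the walk can be derandomized, and whether one metric can be kept exact, within a bound of this form.

## References

[1] J. Huang, Q. Duan, S. Guo, Y. Yan, and S. Yu, "Converged network-cloud service composition with end-to-end performance guarantee," *IEEE Trans. Cloud Comput.*, doi:10.1109/TCC.2015.2491939.

[2] G. Xue, A. Sen, W. Zhang, J. Tang, and K. Thulasiraman, "Finding a path subject to many additive QoS constraints," *IEEE/ACM Trans. Netw.*, vol. 15, no. 1, 2007.

[3] G. Xue, W. Zhang, J. Tang, and K. Thulasiraman, "Polynomial time approximation algorithms for multi-constrained QoS routing," *IEEE/ACM Trans. Netw.*, vol. 16, no. 3, 2008.

[4] V. Ashvinkumar, "A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs," arXiv:2610.18337, 2026.

[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," in *Proc. FOCS*, 2023.

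[6] L. K. Hua and Y. Wang, *Applications of Number Theory to Numerical Analysis*. Springer, 1981.

[7] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

[8] A. Kasperski and P. Zieliński, "On the approximability of minmax (regret) network optimization problems," *Inf. Process. Lett.*, vol. 109, no. 5, 2009.

[9] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," *ACM Trans. Algorithms*, vol. 18, no. 1, 2022.

[10] D. H. Lorenz and D. Raz, "A simple efficient approximation scheme for the restricted shortest path problem," *Oper. Res. Lett.*, vol. 28, no. 5, 2001.

[11] A. Bernstein, "Near linear time $(1+\epsilon)$-approximation for restricted shortest paths in undirected graphs," in *Proc. SODA*, 2012.

[12] V. Ashvinkumar, A. Bernstein, and A. Karczmarz, "Faster approximation algorithms for restricted shortest paths in directed graphs," in *Proc. SODA*, 2025.

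[13] S. Li, C. Xu, and R. Zhang, "Polylogarithmic approximations for robust s-t path," in *Proc. ICALP*, 2024.

[14] Y. Makarychev, M. Ovsiankin, and E. Tani, "Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-network design problems," 2024.

[15] G.-H. Cottet and P. Koumoutsakos, *Vortex Methods: Theory and Practice*. Cambridge Univ. Press, 2000.

[16] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, no. 6, 2003.

[17] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, no. 2, 2012.

[18] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, 1987.
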